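# Prediction Times Consistency: Minimax-Optimal Control in a Learned Latent Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A system with high-dimensional observations can be controlled by learning an encoder, a latent dynamics and a decoder, and then planning in the latent space. The prediction–consistency–curvature (PCC) analysis of Levine et al. (2020) bounds the suboptimality of this approach by $O(T^2\sqrt{p+q})$, where $T$ is the horizon and $p,q$ are the prediction and consistency losses. What is the best guarantee that these losses can support? In this paper, we show that it is of order
$$T\min\Big\{1,\ \sqrt p+T\sqrt{p\,\min\{q,1/T\}}\Big\}.$$
Thus errors compound through the *product* of the two losses. **1)** The rate is attained, for every learned model, by a planner that re-encodes its rollout at a period computable from the model and the data distribution. **2)** No planner does better. The bounds match up to a constant for Hellinger losses, and up to the square root of a logarithm for KL losses. **3)** Neither latent rollouts nor observation-space rollouts attain the rate. We also extend the upper bound to locally-linear control, without assuming a nominal trajectory close to the optimal one.

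## 1 Introduction

Planning with a learned latent model is a standard way to control a system from images (Watter et al., 2015; Banijamali et al., 2018). Such a model is trained on single transitions and then used over many steps. Its usefulness therefore depends on how one-step losses accumulate over the horizon.

Levine et al. (2020) related control performance to three losses. *Prediction* compares the decoded next observation with the true one. *Consistency* compares the propagated latent state with the encoding of the true next observation. *Curvature* measures the error of linearizing the latent dynamics. Their suboptimality bound is $T^2$ times the square root of the sum of these losses, and later analyses of the framework keep this additive square-root form (Shu et al., 2020; Cui et al., 2021). Planning in the observation space instead gives $T^{3/2}\sqrt p$, by Pinsker's inequality on whole trajectories.

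In this paper, we show that prediction and consistency correct each other's errors. Decoding and re-encoding contracts the drift of a latent rollout, at a price that is only quadratic in that drift. Our contributions are as follows. (1) We prove a suboptimality bound of order $T\sqrt p+T^2\sqrt{p\min\{q,1/T\}}$, with no smoothness or stability assumption. Wherever the PCC bound is nontrivial, this saves a full factor of $T$ and removes the consistency loss altogether. (2) We prove a matching lower bound for all planners. (3) We show that changing the planner is necessary. At $p=1/T$ and $q=1/T^2$, both standard planners can lose $\Omega(T)$, while ours loses $O(\sqrt T)$. (4) We add the curvature loss to the bound, with nominal points sampled from the data.

## 2 Problem Formulation

Observations evolve as $x_{t+1}\sim P(\cdot|x_t,u_t)$ from a fixed $x_0$. The observation, action and latent spaces $\mathcal X,\mathcal U,\mathcal Z$ are standard Borel, and costs take values in $[0,c_{\max}]$. An action sequence $U=(u_0,\dots,u_{T-1})$ has cost
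$$L(U)=\mathbb E\Big[\sum_{t=0}^{T}c_t(x_t,u_t)\ \Big|\ P,x_0\Big],\tag{SOC1}$$
where $c_T$ has no action argument. A *plan* $\pi$ is a distribution over action sequences, possibly a point mass. Objectives are extended to plans by averaging. Given a class $\Pi$ of admissible plans, we write $\mathrm{Reg}(\pi)=L(\pi)-\inf_{\Pi}L$.

A model consists of Markov kernels $E$ (encoder), $F_u$ (latent dynamics) and $D$ (decoder). We write $E_x=E(\cdot|x)$ and compose kernels **from left to right**, so the predicted dynamics is $\widehat P_u=EF_uD$. For a measure $\alpha$ and a function $g$, we write $\alpha g=\int g\,d\alpha$. With training pairs $(x,u)\sim\rho$ and $x'\sim P(\cdot|x,u)$, the PCC prediction and consistency losses are
$$R_3=\mathbb E\,\mathrm{KL}\big(P(\cdot|x,u)\,\|\,\widehat P(\cdot|x,u)\big),\qquad R_2''=\mathbb E\,\mathrm{KL}\big(E_{x'}\,\|\,E_xF_u\big).$$

**Assumption 1 (coverage).** For every $\pi\in\Pi$, we have $\frac1T\sum_{t<T}\mathbb P^\pi\big((x_t,u_t)\in\cdot\big)\le C\rho$.

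This assumption is in force throughout. It makes explicit the change of measure in Appendix A.1 of Levine et al. (2020), whose constant $\overline U$ plays the role of $C$. Without some such condition, averaged losses say nothing about planning (see You et al., 2026).

Levine et al. consider two planning objectives. In (SOC2), one rolls out $F$ from $E_{x_0}$ and pays the latent cost $Dc_t$. In (SOC3), one replaces $P$ by $\widehat P$ in (SOC1). Their Lemma 3 states that the solution of (SOC2) satisfies
$$\mathrm{Reg}\le 4c_{\max}T^2\sqrt{C\,(3R_3+2R_2'')}.\tag{1}$$
Their Lemma 4 treats locally-linear control by adding the curvature loss under the square root and enlarging the prefactor. They optimize the model together with the plan. Our upper bounds hold for every model, however it was selected.

We use the Hellinger distance $H^2(\alpha,\beta)=\int(\sqrt{d\alpha}-\sqrt{d\beta})^2\in[0,2]$ and define
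$$
\begin{aligned}
\mathsf p(x,u)&=H^2\big(P(\cdot|x,u),\widehat P(\cdot|x,u)\big),\\
\mathsf q(x,u)&=\int H^2(E_{x'},E_xF_u)\,P(dx'|x,u),\\
\mathsf s(x,u)&=\int H^2(E_{x'},E_xF_u)\,\widehat P(dx'|x,u).
\end{aligned}
$$
The last quantity is the consistency loss on the model's own predictions. Set $p=C\,\mathbb E_\rho\mathsf p$, $q=C\,\mathbb E_\rho\mathsf q$ and $s=C\,\mathbb E_\rho\mathsf s$. Since $H^2\le\mathrm{KL}$, we have $p\le CR_3$ and $q\le CR_2''$. Our results are stated in terms of
$$\Psi(p,q)=T\min\Big\{1,\ \sqrt p+T\sqrt{p\,\min\{q,1/T\}}\Big\},$$
which is nondecreasing in both arguments.

## 3 Re-encoded Planning: A Control Perspective

To treat linearization along with the other errors, we allow the planner to replace $F_u$ at time $t$ by a *surrogate* kernel $G_{t,u}$. Until Section 3.3, the reader may take $G=F$.

Fix $U$, and abbreviate $F_t=F_{u_t}$ and $G_t=G_{t,u_t}$. Given a set $S\subseteq\{0,\dots,T-1\}$ of re-encoding times, define latent laws $m_t$ and observation laws $\widehat\mu_t$ by $m_0=E_{x_0}$, $\widehat\mu_0=\delta_{x_0}$, and
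$$
\widehat\mu_{t+1}=m_tG_tD,\qquad
m_{t+1}=\begin{cases}m_tG_t,&t\notin S,\\ m_tG_tDE,&t\in S.\end{cases}
$$
Our objective is
$$J_S^G(U)=c_0(x_0,u_0)+\sum_{t=0}^{T-1}\widehat\mu_t\,\widehat P_{u_t}\,c_{t+1}(\cdot,u_{t+1}).\tag{SOC-RE}$$
For an integer $k\ge1$, let $J_k^G$ be the average of $J_S^G$ over the $k$ schedules $S=\{t:t\equiv j\bmod k\}$, $j=0,\dots,k-1$. Let $J^G_\infty=J^G_\emptyset$. Then $J_1^F$ is the objective of (SOC3), while $J_\infty^F$ has the dynamics of (SOC2) and a different latent cost. Periodic re-encoding of rollouts is due to Fathi et al. (2024).

For fixed $U$, let $\mu_t$ be the true law of $x_t$. Let $p_t,q_t,s_t$ be the means of $\mathsf p,\mathsf q,\mathsf s$ at $(x_t,u_t)$, and let $r_t=\mathbb E\,H^2(E_{x_t}F_t,E_{x_t}G_t)$. By Assumption 1, the averages of $p_t,q_t,s_t$ over $t<T$ and $U\sim\pi$ are at most $p,q,s$. We say that $G$ has *error at most $r$* if the same average of $r_t$ is at most $r$ for every $\pi\in\Pi$.

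### 3.1 Prediction of the Next Cost

In (SOC-RE), every cost is read off through $\widehat P$, and hence through the encoder. The function being averaged therefore has small variance whenever $E_{x_t}$ stays close to a fixed law. To use this, put
$$d_t^2=\mathbb E\,H^2(E_{x_t},m_t),\qquad b_t=H(\mu_t,\widehat\mu_t).$$
Lemma 1 (proof in Appendix A.1) shows that these accumulated errors enter only at second order.

**Lemma 1.** *For all $U,S,G$, we have $b_0=0$, $b_{t+1}\le\sqrt{p_t}+\sqrt{r_t}+d_t$, and*
$$|J_S^G(U)-L(U)|\le c_{\max}\sum_{t=0}^{T-1}\big(\sqrt{p_t}+2b_td_t+b_t^2\big).$$

### 3.2 Consistency and Error Correction in the Latent Space

Without re-encoding, $d_t$ can grow linearly in $t$. Lemma 2 (proof in Appendix A.2) shows that with re-encoding, the errors of different periods add in squares. This is the main step of the analysis.

**Lemma 2.** *Fix $U$, and let $S$ be one of the schedules of period $k<\infty$. For all $t<T$,*
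$$d_t+\sqrt{r_t}\ \le\ \Delta:=8\Big(\sum_{i\in S}s_i\Big)^{1/2}+5\Big(k\sum_{i<T}q_i\Big)^{1/2}+5\Big(k\sum_{i<T}r_i\Big)^{1/2}.$$
*For $k=\infty$, the same holds with $\Delta:=(T\sum_iq_i)^{1/2}+(T\sum_ir_i)^{1/2}$.*

We do not assume that $DE$ is a strict contraction. The proof splits the re-encoded law into a part whose drift is halved and a lost part whose mass is quadratic in the drift.

Frequent re-encoding pays the loss $s$ more often, while infrequent re-encoding lets the drift grow. The two effects balance at
$$k(r)=\max\Big\{1,\ \Big\lfloor\sqrt{s/(q+r)}\Big\rfloor\Big\},\qquad k(r)=\infty\ \text{ if } q+r=0.$$
Combining the two lemmas gives Lemma 3 (proof in Appendix A.3).

**Lemma 3.** *Let $G$ have error at most $r$. For every $\pi\in\Pi$,*
$$|J_{k(r)}^G(\pi)-L(\pi)|\le c_{\max}\Big(6T\sqrt p+3500\,T^2\sqrt{(p+r)\min\{q+r,1/T\}}\Big),\tag{2}$$
$$|J_\infty^G(\pi)-L(\pi)|\le c_{\max}\big(6T\sqrt p+10\,T^3(q+r)\big).\tag{3}$$

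Our main result follows.

**Theorem 1.** *Let $(E,F,D)$ be any model and let $k=k(0)$. If $\widehat\pi\in\Pi$ minimizes $J_k^F$ over $\Pi$ to within $\varepsilon\ge0$, then*
$$\mathrm{Reg}(\widehat\pi)\ \le\ 7000\,c_{\max}\Psi(p,q)+\varepsilon\ \le\ 7000\,c_{\max}\Psi(CR_3,CR_2'')+\varepsilon.$$

*Proof.* The regret is at most $2\sup_\Pi|J_k^F-L|+\varepsilon$. Apply (2) with $r=0$, together with the trivial bound $|J_k^F-L|\le Tc_{\max}$. ∎

We have not optimized the constant. The rate improves on (1) in three ways.

- We always have $\Psi\le2T^{3/2}\sqrt p$, however large $q$ is.
- The bound (1) is nontrivial only if $p+q\le T^{-2}$. Whenever $q\le T^{-2}$, we have $\Psi\le2T\sqrt p$. This is the order of $T$ one-step errors with no compounding.
- We have $\Psi=o(T)$ as soon as $p\to0$ and $T^2pq\to0$, so either loss can compensate for the other.

### 3.3 Locally-Linear Control and the Curvature Loss

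Locally-linear control (LLC) methods, such as iLQR (Li and Todorov, 2004), plan with tangents of the dynamics. Let $\mathcal Z$ be a Euclidean space and $\mathcal U$ a subset of one. Write $y=(z,u)$, and let $\nu$ be the law of $y$ when $(x,u)\sim\rho$ and $z\sim E_x$. Suppose that $F(\cdot|y)=\mathcal N(f(y),\Sigma_w)$, and let $\ell_y(y')=f(y)+\nabla f(y)(y'-y)$. The PCC curvature loss is
$$R_{\mathrm{LLC}}=\mathbb E_{y\sim\nu,\ \epsilon\sim\mathcal N(0,\delta^2I)}\,\|f(y+\epsilon)-\ell_y(y+\epsilon)\|^2.$$
Levine et al. assume that the nominal trajectory is a Gaussian perturbation of the optimal one, and note that this cannot be verified. We use conditions on the model and the data instead.

**Assumption 2.**

1. The map $f$ is Lipschitz, with any constant, and differentiable $\nu$-almost everywhere. Also $\Sigma_w\succeq\sigma^2I$ for some $\sigma>0$.
2. For all $(x,u)$, we have $\int\|(z,u)\|^2E_x(dz)\le B^2$.
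3. The measure $\widetilde\nu=\nu*\mathcal N(0,\frac{\delta^2}2I)$ satisfies the Poincaré inequality $\mathrm{Var}_{\widetilde\nu}(h)\le\kappa\frac{\delta^2}2\,\mathbb E_{\widetilde\nu}\|\nabla h\|^2$ for smooth Lipschitz $h$.

Testing linear functions shows that $\kappa\ge1$. Because of the smoothing, $\kappa$ is finite for every compactly supported $\nu$, even a discrete one (Bardet et al., 2018), although it can be large. Lemma 4 (proof in Appendix A.4) turns the local curvature loss into a global statement. Matrix and tensor norms are Frobenius norms.

**Lemma 4.** *Under Assumption 2, there is an affine map $\ell$ with linear part $A$ such that*
$$\mathbb E_\nu\|f-\ell\|^2\le3\kappa^2R_{\mathrm{LLC}},\qquad \mathbb E_\nu\|\nabla f-A\|^2\le6\kappa R_{\mathrm{LLC}}/\delta^2.$$

Consider random nominal points $\bar y_0,\dots,\bar y_{T-1}$ with $\|\bar y_t\|\le2B$ and $\frac1T\sum_t\mathrm{Law}(\bar y_t)\le C_0\nu$. Sampling from $\nu$ conditioned on this ball gives $C_0=4/3$, by Markov's inequality. An *LLC plan* minimizes $J_k^G$ over $\Pi$ for
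$$G_{t,u}(\cdot|z)=\mathcal N\big(\ell_{\bar y_t}(z,u),\Sigma_w\big).$$
As in the analysis of Levine et al., the transitions are linearized and the costs are kept exact. Theorem 2 is proved in Appendix A.5.

**Theorem 2.** *Under Assumption 2, set*
$$r=\Big(5(C+C_0)\kappa^2+81\,C_0\kappa\frac{B^2}{\delta^2}\Big)\frac{R_{\mathrm{LLC}}}{\sigma^2}.$$
*For $\eta\in(0,1)$, compute LLC plans for $\lceil\log_2(1/\eta)\rceil$ independent draws of the nominal points. Let $\widehat\pi\in\Pi$ be any plan whose value of $J_k^F$ is no larger than that of any of these plans. With probability at least $1-\eta$,*
$$
\frac{\mathrm{Reg}(\widehat\pi)}{c_{\max}}\le24\,T\sqrt p+\begin{cases}14000\,T^2\sqrt{(p+r)\min\{q+r,1/T\}},&\text{if }k=k(r),\\[2pt] 40\,T^3(q+r),&\text{if }k=\infty.\end{cases}
$$

The bound of Levine et al. has the form $T^2\sqrt{p+q+r}$. The first case above is at most of order $T\sqrt p+T^2(p+q+r)$. In the second case the rollout dynamics are affine throughout, and the per-step error $T\sqrt{q+r}$ is replaced by its square. Both guarantees survive any further descent iterations on $J_k^F$.

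Theorem 2 and their Lemma 4 have different hypotheses. We drop the optimal nominal trajectory and the Lipschitz costs, and we add Assumption 2. A latent scale such as $\sigma$ has to appear: if $f$ depends only on $u$, shrinking the latent coordinates sends $R_{\mathrm{LLC}}$ to zero without changing the other losses or the plans obtained from given nominal actions.

## 4 Instantiating the Planner in Practice

An unbiased estimate of $J_k^F(U)$ takes $O(T)$ calls to the model. Draw the phase $j$ uniformly, set $\widehat x_0=x_0$, draw $z_0\sim E_{x_0}$, and pay $c_0(x_0,u_0)$. Then, for $t=0,\dots,T-1$:

1. Draw $x'\sim\widehat P(\cdot|\widehat x_t,u_t)$ and pay $c_{t+1}(x',u_{t+1})$.
2. Draw $z'\sim F(\cdot|z_t,u_t)$ and $\widehat x_{t+1}\sim D(\cdot|z')$.
3. If $t\equiv j\bmod k$, draw $z_{t+1}\sim E_{\widehat x_{t+1}}$. Otherwise set $z_{t+1}=z'$.

The period in Theorem 1 depends only on $s/q$, in which $C$ cancels. The numerator and denominator average the same bounded function $H^2(E_{x'},E_xF_u)$, over generated and observed transitions respectively. In particular, the planner does not need $R_3$, which involves the unknown entropy of $P$. No retraining is required.

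## 5 Relation to Previous Analyses of Latent Control

The closest work is Levine et al. (2020), whose setting and losses we use. Shu et al. (2020) remove the decoder and obtain a bound of order $T^2\sqrt{R_2''}$ for a cost defined through the encoder. They keep the PCC analysis of curvature. Cui et al. (2021) analyze latent policy iteration, with an error that is a sum of square roots of losses. Gelada et al. (2019) and You et al. (2026) bound the error of latent models through Lipschitz constants or powers of a linear transition operator. Y. Wang et al. (2026) study how straightening improves the conditioning of planning under linear latent dynamics.

For observation-space models, the simulation lemma of Kearns and Singh (2002) was made tight in total variation by Lobel and Parr (2024). Hellinger arguments give horizon-free and variance-dependent refinements (Z. Wang et al., 2024; see Foster, Block and Misra, 2024, for imitation learning). Applied to a fixed model, these arguments concern (SOC3), so they cannot go below Proposition 1(b) in the next section. We borrow two tools from this literature and reprove them in the form we need. One is the comparison of means (5) (K. Wang et al., 2024). The other is the Hellinger chain rule (8) (Jayram, 2009; Foster, Han, Qian and Rakhlin, 2024).

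Fathi et al. (2024) introduced periodic re-encoding for Koopman autoencoders. They treat the period as a hyperparameter and observe that intermediate periods can beat both extremes. To our knowledge, the error-correction bound of Lemma 2, the rule for the period, and the rate $\Psi$ with its lower bound are new.

## 6 Lower Bounds

**Arbitrary planners.** A *planner* is any randomized rule that outputs a plan from the model, the costs, $x_0$, $\rho$ and the numerical values of the losses. Theorem 3 (proof in Appendix B.1) shows that Theorem 1 is optimal among such rules. All instances in this section are finite, with two actions and all plans admissible.

**Theorem 3.** *Let $T\ge1$, $\bar p>0$ and $\bar q\ge0$, and write $\Psi=\Psi(\bar p,\bar q)$. For every planner:*

*(a) There is an instance with $C=8$, $p\le\bar p$ and $q\le\bar q$ on which its expected regret is at least $c_{\max}\Psi/1000$.*

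*(b) There is an instance with $C=8$, $CR_3\le\bar p$ and $CR_2''\le\bar q$ on which its expected regret is at least an absolute constant times $c_{\max}\Psi/\sqrt{\log(eT/\Psi)}$. The logarithm can be omitted if $\bar q\le T^{-2}$.*

**The two standard planners.** Proposition 1 (proof in Appendix B.2) shows that no sharper analysis of (SOC2) or (SOC3) could give Theorem 1.

**Proposition 1.** *Let $\bar p,\bar q\in(0,1]$.*

*(a) There is an instance with $R_3=0$ and $CR_2''\le\bar q$ on which (SOC2) has regret at least $c_{\max}\frac{T-1}{64}\min\{1,T\sqrt{\bar q}\}$.*

*(b) There is an instance with $R_2''=0$ and $CR_3\le\bar p$ on which (SOC3) has regret at least $c_{\max}\frac T{64}\min\{1,T\bar p\}$.*

At $\bar p=1/T$ and $\bar q=1/T^2$, both have worst-case regret of order $T$, whereas $\Psi\le2\sqrt T$.

## 7 Conclusion

In this paper, we determined the open-loop control guarantee that prediction and consistency losses can support. The two losses compound through their product, and periodic re-encoding attains the optimal rate. Like the PCC bound, our results concern population losses and do not address the computational cost of minimizing the planning objective. Two questions remain open: the exact logarithmic factor for KL losses, and the optimal dependence on curvature.

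## References

- E. Banijamali, R. Shu, M. Ghavamzadeh, H. Bui, A. Ghodsi. Robust locally-linear controllable embedding. AISTATS, 2018.
- J.-B. Bardet, N. Gozlan, F. Malrieu, P.-A. Zitt. Functional inequalities for Gaussian convolutions of compactly supported measures. *Bernoulli*, 2018.
- B. Cui, Y. Chow, M. Ghavamzadeh. Control-aware representations for model-based reinforcement learning. ICLR, 2021.
- M. Fathi, C. Gehring, J. Pilault, D. Kanaa, P.-L. Bacon, R. Goroshin. Course correcting Koopman representations. ICLR, 2024.
- D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS, 2024.
- D. Foster, Y. Han, J. Qian, A. Rakhlin. Online estimation via offline estimation: an information-theoretic framework. NeurIPS, 2024.
- C. Gelada, S. Kumar, J. Buckman, O. Nachum, M. Bellemare. DeepMDP: learning continuous latent space models for representation learning. ICML, 2019.
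- T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. RANDOM, 2009.
- M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
- N. Levine, Y. Chow, R. Shu, A. Li, M. Ghavamzadeh, H. Bui. Prediction, consistency, curvature: representation learning for locally-linear control. ICLR, 2020. arXiv:1909.01506.
- W. Li, E. Todorov. Iterative linear quadratic regulator design for nonlinear biological movement systems. ICINCO, 2004.
- S. Lobel, R. Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.
- R. Shu, T. Nguyen, Y. Chow, T. Pham, K. Than, M. Ghavamzadeh, S. Ermon, H. Bui. Predictive coding for locally-linear control. ICML, 2020.
- K. Wang, O. Oertell, A. Agarwal, N. Kallus, W. Sun. More benefits of being distributional: second-order bounds for reinforcement learning. ICML, 2024.
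- Y. Wang, O. Bounou, G. Zhou, R. Balestriero, T. Rudner, Y. LeCun, M. Ren. Temporal straightening for latent planning. arXiv:2603.12231, 2026.
- Z. Wang, D. Zhou, J. Lui, W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.
- M. Watter, J. Springenberg, J. Boedecker, M. Riedmiller. Embed to control: a locally linear latent dynamics model for control from raw images. NeurIPS, 2015.
- H. You et al. A control theory of predictability in latent world models. arXiv:2607.10362, 2026.

## A Technical Proofs of Section 3

We use the following standard facts. The distance $H$ is a metric, and $H^2$ is jointly convex. Neither $H$ nor total variation increases when a common kernel is applied. Finally, $H^2/2\le\mathrm{TV}\le H$.

If $|g|\le M$, writing $g\sqrt{d\beta}=g\sqrt{d\alpha}+g(\sqrt{d\beta}-\sqrt{d\alpha})$ gives
$$\|g\|_{L^2(\beta)}\le\|g\|_{L^2(\alpha)}+M\,H(\alpha,\beta).\tag{4}$$
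Now let $a$ be a constant with $|g-a|\le1$. We have $\alpha g-\beta g=\int(g-a)(\sqrt{d\alpha}-\sqrt{d\beta})(\sqrt{d\alpha}+\sqrt{d\beta})$. Cauchy–Schwarz and (4) give
$$|\alpha g-\beta g|\le2H(\alpha,\beta)\,\|g-a\|_{L^2(\alpha)}+H^2(\alpha,\beta).\tag{5}$$
Below, $\|\cdot\|_2$ is the $L^2$ norm over the true trajectory under a fixed $U$.

### A.1 Proof of Lemma 1

Rescale so that $c_{\max}=1$. Convexity gives $b_{t+1}\le\|H(P(\cdot|x_t,u_t),m_tG_tD)\|_2$. Insert the intermediate laws $E_{x_t}F_tD$ and $E_{x_t}G_tD$. The three resulting distances have norms at most $\sqrt{p_t}$, $\sqrt{r_t}$ and $d_t$, which proves the bound on $b_{t+1}$.

Put $\psi_t=F_tD\,c_{t+1}(\cdot,u_{t+1})$ and $g_t(x)=E_x\psi_t$. Both take values in $[0,1]$, and the $t$-th summand of (SOC-RE) is $\widehat\mu_tg_t$. Since $g_t=\widehat P_{u_t}c_{t+1}(\cdot,u_{t+1})$ and $\mathrm{TV}\le H$,
$$|\mu_{t+1}c_{t+1}(\cdot,u_{t+1})-\mu_tg_t|\le\sqrt{p_t}.$$
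Moreover, $|g_t(x)-m_t\psi_t|\le H(E_x,m_t)$. Thus (5) with $a=m_t\psi_t$ gives $|\mu_tg_t-\widehat\mu_tg_t|\le2b_td_t+b_t^2$. Summing over $t$ finishes the proof. ∎

### A.2 Proof of Lemma 2

We compare $m_t$ with a *repaired* law $\widetilde m_t$, which depends on the true trajectory and is used only in the analysis. Set $\widetilde m_0=E_{x_0}$ and $h_t=\|H(\widetilde m_t,E_{x_t})\|_2$, so that $h_0=0$.

**Steps without re-encoding.** For $t\notin S$, let $\widetilde m_{t+1}=\widetilde m_tG_t$. Inserting $E_{x_t}G_t$ and $E_{x_t}F_t$ gives
$$h_{t+1}\le h_t+\sqrt{r_t}+\sqrt{q_t}.\tag{6}$$
If $k=\infty$, then $\widetilde m_t=m_t$, and the claim follows from (6) and Cauchy–Schwarz.

**Steps with re-encoding.** For $t\in S$, define
$$\beta_t=\widetilde m_tG_tD,\qquad\phi_t(x)=H(E_x,E_{x_t}F_t),\qquad\mathcal B_t=\{x:\phi_t(x)>1/2\}.$$
We re-encode outside $\mathcal B_t$, and replace the remaining mass by $E_{x_t}F_t$:
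$$\widetilde m_{t+1}=\int_{\mathcal X\setminus\mathcal B_t}E_x\,\beta_t(dx)+\beta_t(\mathcal B_t)\,E_{x_t}F_t.$$
Let $Y_t=\|\min\{\phi_t,1/2\}\|_{L^2(\beta_t)}$. By convexity of $H^2$ and by Markov's inequality, respectively,
$$H(\widetilde m_{t+1},E_{x_t}F_t)\le Y_t,\qquad\beta_t(\mathcal B_t)\le4Y_t^2.$$
Apply (4) with $M=1/2$ and $\alpha=\widehat P(\cdot|x_t,u_t)=E_{x_t}F_tD$. This gives
$$Y_t\le\sqrt{\mathsf s(x_t,u_t)}+\tfrac12\big(H(\widetilde m_t,E_{x_t})+H(E_{x_t}G_t,E_{x_t}F_t)\big).$$
The factor $1/2$, which comes from the truncation, is the contraction we need. With $\xi_t=\|Y_t\|_2$, we obtain
$$\xi_t\le\sqrt{s_t}+\tfrac12(h_t+\sqrt{r_t}),\qquad h_{t+1}\le\xi_t+\sqrt{q_t}.\tag{7}$$

**Solving the recursion.** For $0\le t<T$, let $\tau(t)$ be the largest element of $S\cup\{-1\}$ that is smaller than $t$. Then $t-\tau(t)\le k$. Set $\xi_{-1}=q_{-1}=0$. By (6) and (7),
$$h_t+\sqrt{r_t}\le\xi_{\tau(t)}+w_t,\qquad w_t:=\sum_{i=\tau(t)}^{t-1}\sqrt{q_i}+\sum_{i=\tau(t)+1}^{t}\sqrt{r_i}.$$
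Let $W=(k\sum_iq_i)^{1/2}+(k\sum_ir_i)^{1/2}$. Each sum in $w_t$ has at most $k$ terms, so $w_t\le W$. As $t$ ranges over $S$, the index ranges of each sum are disjoint, so also $(\sum_{t\in S}w_t^2)^{1/2}\le W$.

Put $X=(\sum_{t\in S}\xi_t^2)^{1/2}$ and $V=(\sum_{t\in S}s_t)^{1/2}$. Since $\tau$ is injective on $S$, (7) and Minkowski's inequality give $X\le V+X/2+W/2$. Therefore
$$X\le2V+W,\qquad h_t+\sqrt{r_t}\le X+W\quad\text{for all }t<T.$$

**Undoing the repairs.** The distance $\mathrm{TV}(m_t,\widetilde m_t)$ does not increase at a step outside $S$. At a step $t\in S$, it increases by at most $\mathrm{TV}(\beta_tE,\widetilde m_{t+1})\le\beta_t(\mathcal B_t)$. Hence
$$\mathbb E\,H^2(m_t,\widetilde m_t)\le2\sum_{i\in S}\mathbb E\,\beta_i(\mathcal B_i)\le8X^2.$$
It follows that $d_t+\sqrt{r_t}\le(1+\sqrt8)X+W\le8V+5W$. ∎

### A.3 Proof of Lemma 3

Rescale so that $c_{\max}=1$, and write $p'=p+r$ and $q'=q+r$. In this proof, $\mathbb E\Delta^2$ denotes the average over $U\sim\pi$ and the schedule.

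**A bound for every period.** Lemmas 1 and 2 give $d_t\le\Delta$ and $b_t\le\sqrt{p_{t-1}}+\Delta$, where $p_{-1}=0$. Thus
$$2b_td_t+b_t^2\le p_{t-1}+4\Delta\sqrt{p_{t-1}}+3\Delta^2\le3p_{t-1}+5\Delta^2.$$
Since $p_t\le2$, we have $3p_t\le5\sqrt{p_t}$. Averaging Lemma 1 and applying Jensen's inequality yields
$$|J_k^G(\pi)-L(\pi)|\le6T\sqrt p+5T\,\mathbb E\Delta^2.$$
For $k=\infty$, we have $\mathbb E\Delta^2\le2T^2q'$. This proves (3), and also (2) when $q'=0$. For finite $k$, each time belongs to $S$ with probability $1/k$. As $8^2+5^2+5^2=114$, Cauchy–Schwarz gives
$$\mathbb E\Delta^2\le114\,T\,(s/k+kq').$$
From now on, let $q'>0$ and $k=k(r)$.

**The case $k\ge2$.** Here $s\ge4q'$. Inequality (4) with $M=\sqrt2$ gives $\sqrt{\mathsf s}\le\sqrt{\mathsf q}+\sqrt{2\mathsf p}$ pointwise. By Minkowski's inequality,
$$\sqrt s\le\sqrt q+\sqrt{2p}\le\sqrt s/2+\sqrt{2p},$$
so $4q'\le s\le8p$. The ratio $\sqrt{s/q'}/k$ lies in $[1,3/2]$, which implies
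$$s/k+kq'\le\tfrac{13}6\sqrt{sq'}\le\tfrac{13}6\sqrt{8pq'}.$$
The error is therefore at most $6T\sqrt p+3500\,T^2\sqrt{pq'}$. This proves (2) if $q'\le1/T$. If $q'>1/T$, then $p>1/(2T)$, and the right side of (2) exceeds the trivial bound $T$.

**A chain rule.** Let $\mathbb P$ and $\mathbb Q$ be the path laws of two Markov chains started at $x_0$, with kernels $P_i$ and $Q_i$. Put $\gamma_i=H^2(P_i(\cdot|x_i),Q_i(\cdot|x_i))$. We claim that
$$H^2(\mathbb P,\mathbb Q)\le9\sum_{i<T}\mathbb E_{\mathbb P}\,\gamma_i.\tag{8}$$
Let $\lambda_i$ be the square root of the density, at $x_{i+1}$, of the absolutely continuous part of $Q_i(\cdot|x_i)$ with respect to $P_i(\cdot|x_i)$. Under $\mathbb P$ and given the past, $1-\lambda_i$ has mean $\gamma_i/2$. Its second moment is at most $\gamma_i$, because $\lambda_i^2$ has conditional mean at most one. With $Z_t=\prod_{i<t}\lambda_i$, we have $H^2(\mathbb P,\mathbb Q)=2\,\mathbb E_{\mathbb P}(1-Z_T)$.

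The function $\Phi(z)=4/(1+z)-2$ satisfies $\Phi(1)=0$ and $\Phi(z)\ge1-z$ for $z\ge0$. Also,
$$\Phi(z\lambda)-\Phi(z)=\frac{4z}{(1+z)^2}(1-\lambda)+\frac{4z^2}{(1+z)^2(1+z\lambda)}(1-\lambda)^2.$$
The first coefficient lies in $[0,1]$ and does not depend on $\lambda$. The second is at most $4$. Hence $\Phi(Z_{i+1})-\Phi(Z_i)$ has conditional mean at most $9\gamma_i/2$. Summing proves (8).

**The case $k=1$.** Here $s<4q'$, so $\mathbb E\Delta^2\le570\,Tq'$. The laws $\widehat\mu_t$ are the marginals of the chain with kernels $EG_tD$. By (8) and the triangle inequality,
$$b_t^2\le a^2:=18\sum_{i<T}(p_i+r_i).$$
Let $\bar\Delta=\min\{\Delta,\sqrt2\}$. Since $H\le\sqrt2$, we have $d_t\le\bar\Delta$ and $b_t\le\sqrt{p_{t-1}}+\bar\Delta$. Consequently,
$$2b_td_t+b_t^2\le3b_t\bar\Delta+b_t\sqrt{p_{t-1}}\le3a\bar\Delta+\sqrt{2p_{t-1}}.$$
Averaging Lemma 1 and applying Cauchy–Schwarz bounds the error by
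$$3T\sqrt p+3T\sqrt{18\,Tp'}\sqrt{\min\{2,570\,Tq'\}}\le3T\sqrt p+306\,T^2\sqrt{p'\min\{q',1/T\}}.$$
This proves (2). ∎

### A.4 Proof of Lemma 4

Write $R=R_{\mathrm{LLC}}$ and $\lambda=\delta/\sqrt2$. Split the perturbation as $\epsilon=\lambda\zeta+\lambda\zeta'$, with $\zeta,\zeta'$ independent standard Gaussians. Put $v=y+\lambda\zeta$, which has law $\widetilde\nu$, and $g(v)=\mathbb E_{\zeta'}f(v+\lambda\zeta')$. The map $g$ is smooth, with bounded first and second derivatives.

Fix $(y,v)$ and expand $\zeta'\mapsto(f-\ell_y)(v+\lambda\zeta')$ in orthonormal Hermite polynomials. Gaussian integration by parts gives the following coefficients:

- $g(v)-\ell_y(v)$ on the constant $1$;
- $\lambda(\partial_ig(v)-\partial_if(y))$ on $\zeta_i'$;
- $\lambda^2\partial_{ii}g(v)/\sqrt2$ on $((\zeta_i')^2-1)/\sqrt2$, and $\lambda^2\partial_{ij}g(v)$ on $\zeta_i'\zeta_j'$ for $i<j$.

Bessel's inequality, averaged over $(y,v)$, yields $a_0^2+a_1^2+a_2^2\le R$, where
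$$a_0^2=\mathbb E\|g(v)-\ell_y(v)\|^2,\qquad a_1^2=\lambda^2\,\mathbb E\|\nabla g(v)-\nabla f(y)\|^2,\qquad a_2^2=\tfrac{\lambda^4}2\,\mathbb E\|\nabla^2g(v)\|^2.$$

Let $A=\mathbb E\nabla g(v)$, and choose the constant term of $\ell$ so that $\mathbb E(g-\ell)(v)=0$. Apply the Poincaré inequality to the entries of $\nabla g$, and then to those of $g-\ell$:
$$\mathbb E\|\nabla g(v)-A\|^2\le2\kappa a_2^2/\lambda^2,\qquad\mathbb E\|(g-\ell)(v)\|^2\le2\kappa^2a_2^2.$$
The first inequality gives
$$\mathbb E\|\nabla f(y)-A\|^2\le(a_1+\sqrt{2\kappa}\,a_2)^2/\lambda^2\le(1+2\kappa)R/\lambda^2\le6\kappa R/\delta^2.$$
Since $(f-\ell)(y)=\mathbb E[(\ell_y-\ell)(v)\mid y]$, Jensen's inequality and the second inequality give
$$\mathbb E\|(f-\ell)(y)\|^2\le(a_0+\sqrt2\,\kappa a_2)^2\le3\kappa^2R.\qquad∎$$

### A.5 Proof of Theorem 2

For Gaussians with common covariance $\Sigma_w$ and means differing by $v$,
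$$H^2=2\big(1-e^{-v^\top\Sigma_w^{-1}v/8}\big)\le\|v\|^2/(4\sigma^2).$$
By convexity, $r_t\le\mathbb E\|(f-\ell_{\bar y_t})(y_t)\|^2/(4\sigma^2)$, where $y_t=(z_t,u_t)$ with $z_t\sim E_{x_t}$, and the nominal points are held fixed. With $\ell$ and $A$ from Lemma 4,
$$(f-\ell_{\bar y})(y)=(f-\ell)(y)-(f-\ell)(\bar y)-(\nabla f(\bar y)-A)(y-\bar y).$$
Under any $\pi\in\Pi$, the time-averaged law of $y_t$ is at most $C\nu$, and $\mathbb E\|y_t-\bar y_t\|^2\le9B^2$. So $G$ has error at most
$$\bar r=\frac3{4\sigma^2}\Big[C\,\mathbb E_\nu\|f-\ell\|^2+\frac1T\sum_{t<T}\Big(\|(f-\ell)(\bar y_t)\|^2+9B^2\|\nabla f(\bar y_t)-A\|^2\Big)\Big].$$
This quantity does not depend on the plan. By Lemma 4, its mean over the nominal points is at most
$$\frac{3R_{\mathrm{LLC}}}{4\sigma^2}\Big[3(C+C_0)\kappa^2+54\,C_0\kappa\frac{B^2}{\delta^2}\Big]\le\frac r2.$$
By Markov's inequality, each draw has $\bar r\le r$ with probability at least $1/2$. With probability at least $1-\eta$, some draw does. Let $\pi'$ be its LLC plan.

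Let $\mathcal E$ be the right side of (2) or (3), according to the choice of $k$. Lemma 3 gives $\mathrm{Reg}(\pi')\le2\mathcal E$. The kernel $F$ also has error at most $r$, so
$$L(\widehat\pi)\le J_k^F(\widehat\pi)+\mathcal E\le J_k^F(\pi')+\mathcal E\le L(\pi')+2\mathcal E.$$
Hence $\mathrm{Reg}(\widehat\pi)\le4\mathcal E$. ∎

## B Technical Proofs of Section 6

All our instances have $c_{\max}=1$ and share one layout. There is an initial observation $x_0$ and an initial latent state, which $E$ and $D$ map to each other. Every other observation or latent state is a triple (arm, time, bit) in $\{0,1\}\times\{1,\dots,T\}\times\{0,1\}$.

The first action selects the arm, and later actions have no effect. The kernels $P$ and $F$ keep the arm and advance the time, with time $T$ absorbing. The kernels $E$ and $D$ keep both. We therefore specify only how each kernel acts on the bit. The cost is the observed bit, and $c_0=0$.

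We write $\mathrm{kl}$ for the KL divergence between Bernoulli laws, and use $\mathrm{kl}(a\|b)\le(a-b)^2/(b(1-b))$.

### B.1 Proof of Theorem 3

The model will treat the two arms identically, while the true system has a *high* arm and a *low* arm. Swapping them gives a second system. Let $\rho$ be the time-averaged law of $(x_t,u_t)$ under uniformly random actions, averaged over both systems. Conditioning on the system, the first action and the current action costs a factor of at most $8$, so Assumption 1 holds with $C=8$.

By symmetry, the planner receives the same input in the two systems. In one of them it chooses the high arm with probability at least $1/2$. Its expected regret there is at least half the cost gap between the arms.

**First construction.** Let the observed bits be independent, with law $\mathrm{Ber}(\frac12\pm\epsilon)$ on the high and low arms. The latent bit is always $0$, and the decoder outputs a fair bit. Then $R_2''=0$ and $CR_3\le32\epsilon^2$. Taking $\epsilon^2=\min\{\bar p,1\}/32$ gives regret at least
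$$T\epsilon\ge\tfrac T6\min\{1,\sqrt{\bar p}\}.\tag{9}$$

**Second construction.** Fix $0<\epsilon\le\alpha\le1/2$ and an integer $n\ge1$. The first observed bit has law $\mathrm{Ber}(\gamma)$, where $\gamma=\alpha$ on the high arm and $\gamma=\alpha-\epsilon$ on the low arm. The bit never changes afterwards, so the regret is at least $T\epsilon/2$.

The encoder reveals this bit gradually. Let $\omega=\pi/(2n)$ and $\beta_t=\sin^2(\omega\min\{t,n\})$. At time $t$, the encoder maps $0$ to $0$ and $1$ to $\mathrm{Ber}(\beta_t)$. The latent dynamics draws $\mathrm{Ber}(\alpha\beta_1)$ at the first step and then copies the bit. The decoder copies the bit.

We bound the *total* losses, meaning $T$ times their means under $\rho$. At times $t\ge1$, losses occur only if $t<n$ and the bit is $1$. The latter event has probability at most $\alpha$.

*Prediction.* Note that $\beta_t\ge(t/n)^2$ for $t\le n$. The first step contributes at most
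$$\mathrm{kl}(\gamma\|\alpha\beta_1)\le\mathrm{kl}(\gamma\|\alpha)+\gamma\log(1/\beta_1)\le2\epsilon^2/\alpha+2\alpha\log n.$$
The later steps contribute at most $\alpha\sum_{t=1}^{n-1}\log(1/\beta_t)\le2\alpha\log(n^n/n!)\le2\alpha(n-1)$. In either divergence, the total is at most
$$2\epsilon^2/\alpha+4\alpha(n-1).\tag{10}$$

*Consistency.* For $1\le t<n$, we have $\sin(2t\omega)\ge\sin\omega$, and hence $|\sin((2t+1)\omega)|\le2\sin(2t\omega)$. Therefore
$$\mathrm{kl}(\beta_{t+1}\|\beta_t)\le\frac{4\sin^2\omega\,\sin^2((2t+1)\omega)}{\sin^2(2t\omega)}\le16\omega^2\le\frac{40}{n^2}.$$
These steps contribute at most $40\alpha/n$. The first step contributes
$$(1-\gamma)\,\mathrm{kl}(0\|\alpha\beta_1)+\gamma\,\mathrm{kl}(\beta_1\|\alpha\beta_1)\le\alpha\beta_1\big(2+\log(1/\alpha)\big)$$
in KL divergence. In squared Hellinger distance it contributes at most $4\alpha\beta_1$, because $H^2\le2\,\mathrm{TV}$. Since $\beta_1\le2.5/n^2$, the totals are at most
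$$50\,\alpha/n\quad\text{(Hellinger)},\qquad50\,(\alpha/n)\log(e/\alpha)\quad\text{(KL)}.\tag{11}$$

*Choice of parameters.* Let $\theta=\min\{1,\sqrt{T\bar p\min\{T\bar q,1\}}\}$. If $\theta=0$, the first construction suffices, so assume $\theta>0$. Take $\Lambda=1$ for part (a) and $\Lambda=13\log(e/\theta)$ for part (b). Put
$$a=T\bar p/32,\qquad b=\min\{T\bar q,1\}/(400\Lambda).$$

- If $a\le b$, take $n=1$, $\alpha=b$ and $\epsilon=\sqrt{ab}$. Then (10) equals $2a$.
- If $a>b$, take $\alpha=\epsilon=\frac12\min\{1,\sqrt{ab}\}$ and $n=\lceil\alpha/b\rceil$. Then (10) is at most $2\alpha+4\alpha^2/b\le2a$.

In both cases,
$$\alpha/n\le b,\qquad\alpha\ge\epsilon\ge\tfrac12\min\{1,\sqrt{ab}\}\ge\frac{\theta}{228\sqrt\Lambda}.$$
In part (b), this gives $\log(e/\alpha)\le6.5+\log(1/\theta)+\frac12\log\Lambda\le\Lambda$. So in both parts, the relevant total in (11) is at most $50\Lambda b\le T\bar q/8$. The total in (10) is at most $T\bar p/8$. Thus both loss constraints hold with $C=8$, and the regret is at least
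$$\frac{T\theta}{456\sqrt\Lambda}.\tag{12}$$

**Combining the constructions.** At least one of $\min\{1,\sqrt{\bar p}\}$ and $\theta$ is at least $\Psi/(2T)$. Hence (9) and (12) prove part (a). They also prove part (b), since $\theta/\sqrt{\log(e/\theta)}$ is increasing in $\theta$. If $\bar q\le T^{-2}$, then $\Psi\le2T\min\{1,\sqrt{\bar p}\}$, and (9) alone suffices. ∎

### B.2 Proof of Proposition 1

Let $\rho$ be the time-averaged law of $(x_t,u_t)$ under uniformly random actions, so that $C=4$. On arm $1$, the observed bits are independent with a common bias. The latent bit is constant and the decoder uses the true bias, so this arm is modeled exactly.

Choose this bias so that the cost of arm $1$ is midway between the true and the predicted cost of arm $0$. The planner then selects the worse arm, and its regret is half the difference between these two costs. We use the inequality
$$1-(1-\epsilon)^t\ge\tfrac12\min\{1,t\epsilon\}\ge\tfrac t{2T}\min\{1,T\epsilon\},\qquad0\le t\le T.$$

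**(a)** Let $\epsilon=\sqrt{\bar q}/2$. On arm $0$, the observed bits are independent with law $\mathrm{Ber}(\frac{1-\epsilon}2)$. The encoder outputs a fair bit, and the decoder copies. The latent dynamics starts with $\mathrm{Ber}(\frac{1-\epsilon}2)$. At each later step it resets the bit to $0$ with probability $\epsilon$, and otherwise copies it.

Then $\widehat P=P$ at all times before $T$. The consistency loss is at most $\mathrm{kl}(\frac12\|\frac{1-\epsilon}2)=-\frac12\log(1-\epsilon^2)\le\epsilon^2$, so $CR_2''\le\bar q$. The objective (SOC2) predicts cost $(1-\epsilon)^t/2$ at time $t$. Its regret is
$$\frac{1-\epsilon}4\sum_{t=0}^{T-1}\big(1-(1-\epsilon)^t\big)\ge\frac{T-1}{32}\min\{1,T\epsilon\}\ge\frac{T-1}{64}\min\{1,T\sqrt{\bar q}\}.$$

**(b)** Let $\epsilon=\bar p/8$. On arm $0$, the true bit is always $0$. The encoder copies, and the latent dynamics starts at $0$ and then copies. The decoder maps $1$ to $1$ and $0$ to $\mathrm{Ber}(\epsilon)$.

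Then $R_2''=0$ and $CR_3\le-4\log(1-\epsilon)\le\bar p$. Under $\widehat P$, the bit at time $t$ equals $1$ with probability $1-(1-\epsilon)^t$. The regret of (SOC3) is therefore
$$\frac12\sum_{t=1}^T\big(1-(1-\epsilon)^t\big)\ge\frac T8\min\{1,T\epsilon\}\ge\frac T{64}\min\{1,T\bar p\}.\qquad∎$$
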